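# HOW MUCH MUST A LINEAR TRANSFORM DISCARD? EXACT BOUNDS FOR THE WHITTLE APPROXIMATION UNDER LONG MEMORY

Claude

*Autonomous unpublished manuscript*

**Contents:** Abstract. 1. Introduction. 2. Lower bound. 3. Upper bound. 4. Additional lemmas. 5. Proofs of Lemmas 2.1, 2.2 and 3.1. References.

## Abstract

Giraitis, Robinson and Samarov (2000) made the first $m$ discrete Fourier transforms of a Gaussian long memory series nearly independent, with power law variances, by tapering the data and giving up two thirds of the frequencies. We find the best possible exchange between accuracy and lost data over all nonrandom linear transforms. Let the series be fractionally integrated white noise, with memory parameter ranging over a closed interval of length $2a$ inside $(-1,1)$. Allow at most $k$ of the $2m$ real Fourier coordinates to be discarded, where $k/\log m\to\infty$ and $k/m\to0$. Then the smallest worst-case error in the normalised covariance matrix is asymptotic to $\{a\log(m/k)/(4k)\}^2$ in spectral norm, and to $k^{1/2}$ times this in Euclidean norm. Consequently, such a transform can make the Whittle approximation asymptotically exact in total variation, uniformly over the interval, if and only if $k/(\log m)^{4/3}\to\infty$. We compute the limiting distance at this threshold. For semiparametric classes with local smoothness $\beta$, and $m$ at most a quarter of the sample size, we obtain the exact order of both errors in the same range of $k$.

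**Keywords:** Long range dependence; data tapers; trimming; Whittle approximation; principal angles; exact constants.

## 1 Introduction.

Let $X_1,\dots,X_n$ be a stretch of a stationary Gaussian series with unknown mean and spectral density $f(\lambda)\sim c|\lambda|^{-\alpha}$ as $\lambda\to0$. Frequency domain inference on the memory parameter $\alpha$ starts from the discrete Fourier transforms (DFTs)
$$w(\lambda_j)=(2\pi n)^{-1/2}\sum_{t=1}^nX_te^{\mathrm it\lambda_j},\qquad \lambda_j=2\pi j/n,\quad 1\le j\le m<n/2 .$$
It treats them as independent complex normal variables with variances $c\lambda_j^{-\alpha}$. We call this the Whittle approximation. For $\alpha\neq0$ it fails at fixed $j$ even in the limit; see Künsch (1986), Hurvich and Beltrao (1993) and Robinson (1995). The usual remedies are tapering, trimming and skipping frequencies. All three are instances of the following operation.

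Let $Z\in\mathbb R^{2m}$ consist of $\sqrt2\,\mathrm{Re}\,w(\lambda_j)$ and $\sqrt2\,\mathrm{Im}\,w(\lambda_j)$, $1\le j\le m$. A *transform* $T$ is a nonrandom real $p\times2m$ matrix $H$ of rank $p$, together with nominal frequencies $\omega_1,\dots,\omega_p>0$. Put
$$v_i=\frac{(HZ)_i}{(c\,\omega_i^{-\alpha})^{1/2}},\qquad A(T,f)=\mathrm{Cov}_f(v)-I_p .$$
The Whittle approximation is exact for $T$ precisely when $A(T,f)=0$. Write $\mathcal T_k$ for the transforms which discard at most $k$ coordinates, that is, those with $p\ge2m-k$. If $n$ is odd and $m=(n-1)/2$, every location invariant linear function of the data is a linear function of $Z$. We measure $A$ by its Euclidean norm $\|A\|$ and its spectral norm $\|A\|_{sp}$.

Fix $\mathcal I=[\alpha_0-a,\alpha_0+a]\subset(-1,1)$ with $a>0$. For fixed $\beta,C_2>0$, consider the class of spectral densities
$$F(\beta)=\{f(\lambda)=c|\lambda|^{-\alpha}(1+\Delta(\lambda)):\ c>0,\ \alpha\in\mathcal I,\ |\Delta(\lambda)|\le C_2|\lambda|^\beta\ \text{on }[-\pi,\pi]\}.$$
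Giraitis, Robinson and Samarov (2000), abbreviated here to GRS, used the cosine bell taper, trimmed $l$ low frequencies and kept every third one of the rest. Refining estimates of Velasco (1999), they showed in their Lemmas 4.1 and 4.2 that, for $m=o(n)$ and uniformly over $F(\beta)$,
$$\|A\|^2\le C\{m(m/n)^{2\beta}+l^{-1}\},\qquad \|A\|_{sp}\le C\{(m/n)^\beta+l^{-1}\}.\tag{1.1}$$
(Their matrix $A_m$ is $A/2$.) These bounds drive their exponential inequality for the log-periodogram estimator, and through it their adaptive estimator. The price is about $4m/3$ discarded coordinates, which roughly triples the variance. GRS also observe that theory offers little guidance on how much to trim.

This paper determines how small $A$ can be made by any transform, for a given number of discarded coordinates. Exact constants are obtained for the families $f_\alpha=g^{-\alpha}$, $\alpha\in\mathcal I$, in two cases:

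* **Case 1** (pure power law): $g(\lambda)=|\lambda|$ and $m\le n/4$.
* **Case 2** (fractionally integrated white noise): $g(\lambda)=|2\sin(\lambda/2)|$ and $m<n/2$.

The scale $c$ cancels from $A$, so we take $c=1$ in these families. Suppose that, as $n\to\infty$,
$$m\to\infty,\qquad k/\log m\to\infty,\qquad k/m\to0,\tag{1.2}$$
and put
$$\ell=\log(m/k),\qquad \varepsilon_n=\Big(\frac{a\ell}{4k}\Big)^2 .$$
Theorems 2.1 and 3.1 show that, in both cases,
$$\inf_{T\in\mathcal T_k}\sup_{\alpha\in\mathcal I}\|A(T,f_\alpha)\|_{sp}\sim\varepsilon_n,\qquad 
\inf_{T\in\mathcal T_k}\sup_{\alpha\in\mathcal I}\|A(T,f_\alpha)\|^2\sim k\varepsilon_n^2=\frac{a^4\log^4(m/k)}{256\,k^3}.\tag{1.3}$$

Thus keeping $\|A\|$ bounded costs a number of coordinates of order $(\log m)^{4/3}$, and no taper or other transform does better. Theorem 3.2 gives the exact order of both errors over $F(\beta)$, and is the sharp counterpart of (1.1). Theorem 3.3 gives the limiting total variation distance from the independent model when $k/(\log m)^{4/3}$ converges.

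The power law normalisation is part of the problem, as it is in GRS, because it is what makes regression on $\log\omega_i$ valid. We make no claim about transforms whose variances may depend arbitrarily on $\alpha$, or about data-dependent transforms.

Apart from GRS, the closest statistical work is the following.

* Lahiri (2003) characterised asymptotic independence of a fixed number of tapered DFTs.
* Hurvich and Chen (2000) reduced, but did not remove, the efficiency loss due to tapering.
* Shimotsu and Phillips (2005) and Subba Rao and Yang (2021) correct the DFT in ways that depend on the model parameters.
* Golubev, Nussbaum and Zhou (2010) proved, for smooth spectral densities bounded above and below, that the series is equivalent in Le Cam's sense to independent observations. Their proof is nonconstructive, and they show that the DFT itself does not give an approximation in total variation.

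We know of no earlier lower bound for the present problem that covers all linear transforms.

Two of our ideas come from operator theory. The construction is a quantitative form of the Weyl–von Neumann argument (Kato, 1976, Chapter X). The lower bound is suggested by the fact that absolutely continuous spectrum obstructs approximate commutation with finite rank projections in trace norm (Voiculescu, 1979). Neither result is used as such. Apart from textbook facts, we quote only a triangle inequality of Qiu, Zhang and Li (2005).

Section 2 contains the lower bound, and Section 3 the construction and its consequences. Section 4 proves two auxiliary lemmas. The proofs of the three principal lemmas are deferred to Section 5.

## 2 Lower bound.

Let $s_1(B)\ge s_2(B)\ge\cdots$ be the singular values of $B$. Write $\|B\|_{(k)}=\sum_{i\le k}s_i(B)$ and $\|B\|_{tr}=\sum_is_i(B)$, and abbreviate $A(T,f_\alpha)$ to $A_\alpha$. Only three values of $\alpha$ are needed, namely those in $\mathcal I_3=\{\alpha_0-a,\alpha_0,\alpha_0+a\}$.

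**Theorem 2.1** *In Case 1 or Case 2, under (1.2),*
$$\liminf_{n\to\infty}\ \inf_{T\in\mathcal T_k}\ \max_{\alpha\in\mathcal I_3}\ \frac{\|A_\alpha\|_{(k)}}{k\varepsilon_n}\ \ge1 .$$

Since $\|A\|_{(k)}\le k\|A\|_{sp}$ and $\|A\|_{(k)}\le k^{1/2}\|A\|$, this gives both lower bounds in (1.3). Two values of $\alpha$ would not suffice. Two covariance matrices can be diagonalised simultaneously, and the row scales and the $\omega_i$ can then be chosen to make both errors zero with $k=0$.

We first pass to the spectral domain. Below, $C$ denotes constants which may depend on $\mathcal I$ and on quantities declared fixed, but not on $n,m,k,\alpha$ or $T$. Functions of $\lambda$ also denote multiplication operators on $L^2[-\pi,\pi]$. The functions
$$e_j(\lambda)=\frac1{\sqrt{2\pi n}}\sum_{t=1}^ne^{\mathrm it(\lambda-\lambda_j)}=\frac1{\sqrt{2\pi n}}\,\frac{e^{\mathrm in\lambda}-1}{1-e^{\mathrm i(\lambda_j-\lambda)}},\qquad1\le|j|\le m,\tag{2.1}$$
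are orthonormal, and $e_j$ is the transfer function of $w(\lambda_{-j})$. Define the isometry $Ju=\sum_ju_je_j$. For $|\mathrm{Re}\,z|<1/2$, let $\Pi_z$ be the orthogonal projection onto $g^z\,\mathrm{ran}\,J$, and let $\Pi=\Pi_0$.

The transfer functions of the coordinates of $HZ$ are the columns of an injective map $W:\mathbb C^p\to\mathrm{ran}\,J$. With $d_i=\log\omega_i$ and $D=\mathrm{diag}(d_i)$,
$$A_\alpha=Y_\alpha^*Y_\alpha-I,\qquad Y_\alpha=g^{-\alpha/2}\,W\,e^{\alpha D/2}.\tag{2.2}$$
Put $Y=Y_{\alpha_0}$ and $z_0=-\alpha_0/2$.

The proof rests on two lemmas. The first shows that a small error forces the range of $Y$ to be almost invariant under the all-pass filters $g^{\mathrm i\tau}$. The second shows that these filters move many directions out of the observation window.

**Lemma 2.1** *Let $R_\tau=g^{\mathrm i\tau}Ye^{-\mathrm i\tau D}-Y$, $\tau>0$. For every transform,*
$$\sum_{i\le k}s_i(R_\tau)^2\le(1+\eta(\tau))\Big(\frac{2\tau}a\Big)^2\max_{\alpha\in\mathcal I_3}\|A_\alpha\|_{(k)},$$
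*where $\eta(\tau)$ depends only on $a$ and $\tau$, and $\eta(\tau)\to0$ as $\tau\to\infty$.*

**Lemma 2.2** *If $t\to\infty$ and $m/t\to\infty$, there are orthonormal $\psi_1,\dots,\psi_N\in\mathrm{ran}\,J$ with*
$$N\sim\frac t\pi\log\frac mt,\qquad\sum_{r\le N}\|\Pi g^{-\mathrm it}\psi_r\|^2=o(N).$$

We also use the principal angles $\pi/2\ge\theta_1\ge\dots\ge\theta_p\ge0$ between two $p$-dimensional subspaces with projections $P$ and $P'$. The $\sin\theta_i$ are the singular values of $(I-P)P'$. The nonzero eigenvalues of $P-P'$ are the nonzero numbers $\pm\sin\theta_i$ (Bhatia, 1997, Chapter VII). Qiu, Zhang and Li (2005) proved that every symmetric gauge function of $(\theta_1,\dots,\theta_p)$ is a metric on the $p$-dimensional subspaces of a finite-dimensional real or complex inner product space. In particular, $\sum_i\theta_i$ satisfies the triangle inequality.

PROOF OF THEOREM 2.1: Take any sequence of transforms in $\mathcal T_k$ and put $\epsilon=k^{-1}\max_{\mathcal I_3}\|A_\alpha\|_{(k)}$. It suffices to consider a subsequence along which $\epsilon\le\varepsilon_n$. Then
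$$\epsilon\to0,\qquad k\epsilon\le\ell^2/k=o(\ell).\tag{2.3}$$
Let $P$ be the projection onto $\mathrm{ran}\,Y$ and let $P_t=g^{\mathrm it}Pg^{-\mathrm it}$. Let $\theta_i(t)$ be the principal angles between their ranges, and put $\Theta(t)=\sum_i\theta_i(t)$. Note that $P\le\Pi_{z_0}$ and that $\Pi_{z_0}-P$ has rank at most $k$. Fix $\tau>0$ and $\delta\in(0,1)$.

*Step 1: the sum of the angles is large.* Apply Lemma 2.2 with $t=k\tau$, so that $N\sim k\tau\ell/\pi$. By Lemma 4.1(c), $\|P-\Pi\|_{tr}\le k+C\log m=o(N)$. Hence
$$\sum_{r\le N}\langle\psi_r,(P-P_t)\psi_r\rangle\ge N-\sum_{r\le N}\|\Pi g^{-\mathrm it}\psi_r\|^2-2\|P-\Pi\|_{tr}=N(1-o(1)).$$
By Ky Fan's maximum principle, $\sum_{i\le N}\sin\theta_i(t)\ge N(1-o(1))$. Concavity of the sine then gives $\Theta(t)\ge(1-o(1))\pi N/2$. The triangle inequality and unitary invariance give $\Theta(k\tau)\le k\Theta(\tau)$. Therefore
$$\Theta(\tau)\ge(1-o(1))\,\tau\ell/2.\tag{2.4}$$

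*Step 2: only about $k$ angles contribute.* Because $P_\tau\le\Pi_{z_0+\mathrm i\tau}$,
$$(I-P)P_\tau=\{(\Pi_{z_0+\mathrm i\tau}-\Pi)+(\Pi-\Pi_{z_0})+(\Pi_{z_0}-P)\}P_\tau .$$
The last term has rank at most $k$, so Lemma 4.1(c) yields $\sin\theta_{k+i}(\tau)\le C(\log m)^3/i^3$. With $k'=[(1+\delta)k]$,
$$\sum_{i>k'}\theta_i(\tau)\le C(\log m)^3/k^2=o(\ell).\tag{2.5}$$
For the last equality, use $\ell\ge\frac12\log m$ when $k\le m^{1/2}$. When $k>m^{1/2}$ the bound tends to zero.

*Step 3: these angles are small.* Let $r$ be the number of eigenvalues of $A_{\alpha_0}$ below $-\delta$. By (2.3), $r\le k\epsilon/\delta=o(\ell)$ for large $n$. On a subspace of codimension $r$ we have $\|Yu\|^2\ge(1-\delta)\|u\|^2$. Also
$$(I-P)g^{\mathrm i\tau}Y=(I-P)R_\tau e^{\mathrm i\tau D}.$$
The min-max principle therefore gives
$$\sin\theta_{r+i}(\tau)\le(1-\delta)^{-1/2}s_i(R_\tau).$$
On $[0,\pi/2]$ we have $\theta\le\sin\theta+\sin^2\theta$. By Lemma 2.1 and (2.3), $\sum_{i\le k'}s_i(R_\tau)^2=o(\ell)$. Using the monotonicity of the $s_i$, the Cauchy–Schwarz inequality and Lemma 2.1 again,
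$$\sum_{i\le k'}\theta_i(\tau)\le\frac{1+\delta}{\sqrt{1-\delta}}\sum_{i\le k}s_i(R_\tau)+o(\ell)\le\frac{(1+\delta)\sqrt{1+\eta(\tau)}}{\sqrt{1-\delta}}\;\frac{2\tau k}a\sqrt\epsilon+o(\ell).\tag{2.6}$$

Combining (2.4)–(2.6),
$$\liminf_{n\to\infty}\frac{\epsilon}{\varepsilon_n}\ge\frac{1-\delta}{(1+\delta)^2(1+\eta(\tau))}.$$
Let $\delta\to0$ and $\tau\to\infty$. $\square$

## 3 Upper bound.

The transform which attains the lower bound exploits the fact that leakage into $w(\lambda_j)$ varies smoothly with $\log j$. We cut the frequencies into blocks of equal logarithmic length. In each block we project out a fixed number of slowly varying sequences, and then diagonalise the log frequency on what remains. In contrast to a single taper, this spends the same number of coordinates on every octave above the trimming point. The precise definition is (3.2)–(3.3).

**Theorem 3.1** *In Case 1 or Case 2, under (1.2), there are transforms $T_n\in\mathcal T_k$ such that*
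$$\sup_{\alpha\in\mathcal I}\|A_\alpha\|_{sp}\le(1+o(1))\,\varepsilon_n,\qquad\sup_{\alpha\in\mathcal I}\|A_\alpha\|\le(1+o(1))\,k^{1/2}\varepsilon_n.\tag{3.1}$$

**Theorem 3.2** *Let $m\le n/4$ and let (1.2) hold. For fixed $\beta,C_2>0$,*
$$\inf_{T\in\mathcal T_k}\sup_{f\in F(\beta)}\|A(T,f)\|^2\asymp m\Big(\frac mn\Big)^{2\beta}+\frac{\log^4(m/k)}{k^3},$$
$$\inf_{T\in\mathcal T_k}\sup_{f\in F(\beta)}\|A(T,f)\|_{sp}\asymp\Big(\frac mn\Big)^{\beta}+\frac{\log^2(m/k)}{k^2}.$$

Let $d(T,f)\in[0,1]$ be the total variation distance between the law of $HZ$ and that of independent $N(0,c\,\omega_i^{-\alpha})$ variables. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.3** *Let $\mathcal F$ be either $\{f_\alpha:\alpha\in\mathcal I\}$, in Case 1 or Case 2, or $F(\beta)$ with $m^{2\beta+1}/n^{2\beta}\to0$. Suppose that $m\to\infty$, $k/m\to0$ and $k/(\log m)^{4/3}\to\gamma\in[0,\infty]$. Then*
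$$\inf_{T\in\mathcal T_k}\sup_{f\in\mathcal F}d(T,f)\ \longrightarrow\ 2\Phi\Big(\frac{a^2}{32\sqrt2\,\gamma^{3/2}}\Big)-1,$$
*where the limit is read as $1$ for $\gamma=0$ and as $0$ for $\gamma=\infty$.*

In Case 2 one may take $m=[(n-1)/2]$. A single linear map, free of the unknown parameters, then turns the whole sample into $n-(\log n)^{4/3+o(1)}$ variables which are jointly indistinguishable from independent normals with power law variances. The exponent $4/3$ cannot be lowered.

**Remark 3.1** If $k=O(\log m)$, the two minimax errors in (1.3) are of exact order $1$ and $\log m$ respectively. The raw DFT attains these orders, by Lemma 4.1(c), since for it $Y_\alpha=J+K_{-\alpha/2}$ up to a unitary factor. A smaller order along a subsequence would contradict Theorem 2.1, applied with a larger $k$ for which $k/\log m\to\infty$ slowly enough. So discarding $O(\log m)$ coordinates gains at most a constant factor.

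The constant $1/4$ in $\varepsilon_n$ comes from the next lemma. For comparison, projection onto step functions with $M$ equal steps gives asymptotically $1/(M\sqrt{12})$ in place of $1/(4M)$.

**Lemma 3.1** *For every $\delta>0$ and integer $q\ge1$ there are integers $M$ and $b_0$ with the following property. For each $b\ge b_0$ there is an orthogonal projection $Q$ of $\mathbb R^b$, of rank $M$, whose range contains the vectors $(j^r)_{j\le b}$ for $0\le r<q$, and which satisfies*
$$\|(I-Q)\,x\,Q\|_{sp}\le\frac{1+\delta}{4M},\qquad x=\mathrm{diag}(j/b)_{j\le b}.$$

PROOF OF THEOREM 3.1: Fix $\delta>0$ and $q\ge3$, and take $M$ from Lemma 3.1.

*The construction.* Put
$$l=\lceil k/\ell^{1/2}\rceil,\qquad\nu=[(k/2-l)/M],\qquad h=\nu^{-1}\log(m/l).\tag{3.2}$$
By (1.2), $l=o(k)$, $\log(m/l)\sim\ell$, $h\sim2M\ell/k\to0$ and $lh\to\infty$. Drop the indices $j\le l$. Split the others into the $\nu$ blocks
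$$\{j:\ le^{(r-1)h}<j\le le^{rh}\},\qquad1\le r\le\nu.$$
All estimates below are uniform over blocks and over $\alpha\in\mathcal I$. A block $B$ containing $j$ has size $b\sim hj\to\infty$, so Lemma 3.1 supplies a projection $Q$ for it.

On $B$, write $\mathrm{diag}(\log g(\lambda_j))=d_BI+L$, where $d_B$ is the first diagonal entry. In both cases $0\le\lambda g'(\lambda)/g(\lambda)\le1$ and $(\log g)''=O(\lambda^{-2})$ on $(0,\pi)$. Hence $L=\zeta hx+o(h)$ in spectral norm, for some $\zeta\in[0,1]$.

Let the columns of $U$ be a real orthonormal basis of $\ker Q$, and put
$$D_0=U'LU,\qquad E=U'LQLU=U'L^2U-D_0^2 .$$
Then $E$ has rank at most $M$, and
$$\|E\|_{sp}\le(1+\delta+o(1))^2\frac{h^2}{16M^2}=(1+\delta+o(1))^2\,\frac{4\varepsilon_n}{a^2}.$$
Define
$$H_B=U(I+\kappa E),\qquad\kappa=\frac{\alpha_0^2}4-\frac{a^2}8,\qquad D_B=d_BI+D_0-\alpha_0E.\tag{3.3}$$
Write $D_B=O\,\mathrm{diag}(\log\omega_i)\,O'$ with $O$ orthogonal. The transform applies $O'H_B'$ to the coordinates $\sqrt2\,\mathrm{Re}\,w(\lambda_j)$, $j\in B$, and separately to the corresponding imaginary parts. Both outputs receive the nominal frequencies $\omega_i$. For large $n$ the transform has full rank, and it discards $2l+2\nu M\le k$ coordinates.

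*The error within a block.* Let
$$\Gamma_{B}=\mathrm{diag}(g(\lambda_j)^{-\alpha/2})\,H_B\,e^{\alpha D_B/2}=e^{-\alpha L/2}H_B\,e^{\alpha(D_0-\alpha_0E)/2}.$$
By telescoping, $U'L^rU-D_0^r$ is a sum of $r-1$ products, each containing $r$ factors $L$ and a factor $Q$. Its Euclidean norm is thus at most $rM^{1/2}\|L\|_{sp}^r$. Also $\|E\|=O(h^2)$. So, with remainders measured in Euclidean norm,
$$U'e^{-\alpha L}U=e^{-\alpha D_0}+\tfrac12\alpha^2E+O(h^3),\qquad e^{-\alpha(D_0-\alpha_0E)}=e^{-\alpha D_0}+\alpha\alpha_0E+O(h^3).$$
It follows that
$$\Gamma_B'\Gamma_B-I=\big(\tfrac12\alpha^2-\alpha\alpha_0+2\kappa\big)E+O(h^3)=\Big\{\frac{(\alpha-\alpha_0)^2}2-\frac{a^2}4\Big\}E+O(h^3).\tag{3.4}$$
The factor in braces has modulus at most $a^2/4$ on $\mathcal I$, and $h^2\asymp\varepsilon_n$. Hence (3.4) has spectral norm at most $(1+\delta+o(1))^2\varepsilon_n$, and Euclidean norm at most $M^{1/2}(1+\delta+o(1))^2\varepsilon_n$.

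*Leakage.* Let $\Gamma$ be the matrix with rows indexed by $1\le|j|\le m$ which has one copy of $\Gamma_B$ on each block and one on its mirror image, and zero rows for $|j|\le l$. Passing from real and imaginary parts to positive and negative frequencies, and undoing the rotations $O$, multiplies $Y_\alpha$ on the right by a unitary matrix. After this change, in the notation of Section 4,
$$Y_\alpha=g^{-\alpha/2}J\Lambda^{\alpha/2}\Gamma=(J+K_{-\alpha/2})\Gamma.\tag{3.5}$$

The columns of $H_B$ are orthogonal to $1,j,j^2$. Apply Lemma 4.1(b) with $2h$ in place of $h$, treating each index $|j|\le l$ as a separate block. It gives
$$\|K_{-\alpha/2}\Gamma\|_{sp}\le Ch^3,\qquad\|K_{-\alpha/2}\Gamma\|^2\le Ch^6\sum_{l<j\le m}j^{-1}\le Ch^6\ell .$$
So $A_\alpha$ differs from $\Gamma'\Gamma-I$ by $O(h^3)=o(\varepsilon_n)$ in spectral norm, and by $O(h^3\ell^{1/2})=o(k^{1/2}\varepsilon_n)$ in Euclidean norm.

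The matrix $\Gamma'\Gamma-I$ consists of $2\nu$ diagonal blocks of the form (3.4), and $2\nu M\le k$. This proves (3.1) with an extra factor $(1+\delta)^2$. Letting $\delta$ tend to zero sufficiently slowly with $n$ removes that factor. $\square$

PROOF OF THEOREM 3.2: We are in Case 1, and for $f\in F(\beta)$,
$$A(T,f)=A_\alpha+Y_\alpha^*\Delta Y_\alpha .$$

For the upper bounds, use the preceding construction with fixed $\delta$ and $q\ge\max(3,\beta/2)$. Let $y$ be a unit vector. By (3.5), $Y_\alpha y=|\lambda|^{-\alpha/2}Ju$ with $u=\Lambda^{\alpha/2}\Gamma y$. The vector $u$ is orthogonal to all polynomials in $j$ of degree less than $q$, and
$$\sum_j|u_j|\le C\Big(\sum_j|\lambda_j|^\alpha\Big)^{1/2}\le Cm^{1/2}\lambda_m^{\alpha/2}.$$
For $2\lambda_m<|\lambda|\le\pi$, expand $(1-e^{\mathrm i(\lambda_j-\lambda)})^{-1}$ in (2.1) in powers of $\lambda_j$. The first $q$ terms cancel, leaving
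$$|Ju(\lambda)|\le C\lambda_m^{q+(1+\alpha)/2}|\lambda|^{-q-1}.$$
Since $\beta-\alpha<2q+1$, this range contributes at most $C\lambda_m^\beta$ to $\int|\lambda|^\beta|Y_\alpha y|^2d\lambda$. So does the range $|\lambda|\le2\lambda_m$, because $\|Y_\alpha\|_{sp}\le C$. Thus
$$\|Y_\alpha^*\Delta Y_\alpha\|_{sp}\le C(m/n)^\beta,\qquad\|Y_\alpha^*\Delta Y_\alpha\|^2\le Cm(m/n)^{2\beta}.\tag{3.6}$$
Together with the bounds on $A_\alpha$, this proves the upper bounds.

For the lower bounds, $F(\beta)$ contains every $f_\alpha$, so Theorem 2.1 supplies the terms involving $k$. For the other terms, take any $T\in\mathcal T_k$. If $A_{\alpha_0}$ has more than $m/2$ eigenvalues below $-1/2$, then $\|A_{\alpha_0}\|_{sp}\ge1/2$ and $\|A_{\alpha_0}\|^2\ge m/8$, which suffices.

Otherwise $YY^*\ge P'/2$ for a projection $P'\le\Pi_{z_0}$ of rank at least $3m/2-k$. Let $\chi$ be the indicator of $\{|\lambda|\le\lambda_m/4\}$. Since $\sum_j|e_j(\lambda)|^2\le n/(2\pi)$, Lemma 4.1(c) gives
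$$\mathrm{tr}(\chi P')\le\mathrm{tr}(\chi\Pi)+C\log m\le m/2+C\log m .$$
Hence
$$\mathrm{tr}(Y^*|\lambda|^\beta Y)\ge\tfrac12(\lambda_m/4)^\beta(m-k-C\log m).$$
The matrices $A(T,f)$ for $f=f_{\alpha_0}$ and for $f=f_{\alpha_0}(1+C_2|\lambda|^\beta)$ differ by $C_2Y^*|\lambda|^\beta Y$. This matrix has at most $2m$ rows. So its spectral norm is at least a constant times $\lambda_m^\beta$, and its Euclidean norm is at least a constant times $m^{1/2}\lambda_m^\beta$. The triangle inequality finishes the proof. $\square$

PROOF OF THEOREM 3.3: The distance $d(T,f)$ equals the distance between $N(0,I+A(T,f))$ and $N(0,I)$. Suppose first that $\gamma>0$. Then (1.2) holds and
$$k^{1/2}\varepsilon_n\to\sigma:=a^2/(16\gamma^{3/2}).$$

For fixed $\delta$, the construction gives $\|A\|_{sp}\to0$ and $\|A\|\le(1+\delta)^2\sigma+o(1)$, uniformly over $\mathcal F$. For $F(\beta)$ this uses (3.6). By Lemma 4.2(b), and letting $\delta\to0$, the upper limit of the minimax distance is at most $2\Phi(\sigma/\sqrt8)-1$. This settles $\gamma=\infty$.

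Let $0<\gamma<\infty$, and take any transforms in $\mathcal T_k$. By Theorem 2.1 there are $\alpha_n\in\mathcal I_3$ such that $A=A_{\alpha_n}$ satisfies $\|A\|_{(k)}\ge(1-o(1))k\varepsilon_n$. Along a subsequence on which $\|A\|\to\infty$, the distance tends to 1 by Lemma 4.2(a).

Along a subsequence on which $\|A\|$ is bounded, project out the $r=[k^{1/2}]$ eigenvectors whose eigenvalues are largest in modulus. This cannot increase the distance. The remaining matrix $\tilde A$ satisfies
$$\|\tilde A\|_{sp}\le r^{-1/2}\|A\|\to0,\qquad k^{1/2}\|\tilde A\|\ge\|A\|_{(k)}-r^{1/2}\|A\| .$$
So $\liminf\|\tilde A\|\ge\sigma$, and Lemma 4.2(b) gives the matching lower bound.

Finally, $\mathcal T_k$ increases with $k$. The case $\gamma=0$ therefore follows by comparison with arbitrarily small positive $\gamma$. $\square$

## 4 Additional lemmas.

Let $\Lambda=\mathrm{diag}(g(\lambda_j))_{1\le|j|\le m}$, and define the leakage operator
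$$K_z=g^zJ\Lambda^{-z}-J .$$

**Lemma 4.1** *In Case 1 or Case 2, for $m\ge2$, the following hold uniformly for $z$ in a compact subset of $\{|\mathrm{Re}\,z|<1/2\}$.*

*(a) $\|K_z\|_{sp}\le C$.*

*(b) Let $0<h\le1$. Partition the indices into blocks of consecutive integers of one sign, with $\max|j|\le(1+h)\min|j|$ in each block. Let $V$ be the space of vectors orthogonal to $1,j,j^2$ on every block. There is an operator $\tilde K_z$, equal to $K_z$ on $\Lambda^zV$, such that $\|\tilde K_z\|_{sp}\le Ch^3$ and the $j$-th column of $\tilde K_z$ has squared norm at most $Ch^6/|j|$.*

*(c) Both $s_i(K_z)$ and $s_i(\Pi_z-\Pi)$ are at most $C\min\{1,(\log m)^3/i^3\}$. In particular, both operators have trace norm at most $C\log m$.*

PROOF OF LEMMA 4.1: By (2.1), the $j$-th column of $K_z$ is
$$\frac{e^{\mathrm in\lambda}-1}{\sqrt{2\pi n}}\;g(\lambda_j)^{-z}\,G(\lambda,\lambda_j),\qquad G(\lambda,\omega)=\frac{g(\lambda)^z-g(\omega)^z}{1-e^{\mathrm i(\omega-\lambda)}}.\tag{4.1}$$
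Let $\sigma<1/2$ bound $|\mathrm{Re}\,z|$, and put $\Psi(x,y)=\{(x/y)^\sigma+(y/x)^\sigma\}/(x+y)$. We claim that
$$|\partial_\omega^rG(\lambda,\omega)|\le C|\omega|^{\mathrm{Re}\,z-r}\,\Psi(|\lambda|,|\omega|),\qquad0\le r\le3,\quad0<|\lambda|\le\pi,\quad0<|\omega|\le\lambda_m.\tag{4.2}$$

Take $\omega>0$, the other sign being treated in the same way. Extend $g$ periodically, and choose $\lambda'\equiv\lambda\pmod{2\pi}$ with $|\lambda'-\omega|\le\pi$. Then $|\lambda|\le|\lambda'|$. The interval $[\omega/2,3\omega/2]$ lies in $(0,3\pi/4]$ in Case 1 and in $(0,3\pi/2]$ in Case 2. On it, therefore, the $r$-th derivative of $g^z$ is $O(\omega^{\mathrm{Re}\,z-r})$.

If $|\lambda'-\omega|>\omega/2$, then $|\lambda|+\omega\le5|\lambda'-\omega|$. The $r$-th derivative in $\omega$ of $(1-e^{\mathrm i(\omega-\lambda)})^{-1}$ is then $O((|\lambda|+\omega)^{-1-r})$, and (4.2) follows from Leibniz's rule.

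If $|\lambda'-\omega|\le\omega/2$, write
$$G(\lambda,\omega)=\frac{\lambda'-\omega}{1-e^{\mathrm i(\omega-\lambda')}}\int_0^1(g^z)'(\omega+u(\lambda'-\omega))\,du .$$
The first factor has bounded derivatives, and $\Psi(|\lambda|,\omega)\ge4/(5\omega)$. So (4.2) holds again.

By (4.1) and (4.2), the kernel of $K_z$ is bounded by $Cn^{-1/2}\Psi(|\lambda|,|\lambda_j|)$. Since $\sigma<1/2$,
$$\int_0^\infty\Psi(x,y)x^{-1/2}dx\le Cy^{-1/2},\qquad\frac1n\sum_{j\ge1}\Psi(x,\lambda_j)\lambda_j^{-1/2}\le Cx^{-1/2},\qquad\int_0^\infty\Psi(x,y)^2dx\le\frac Cy .\tag{4.3}$$
In the middle bound the summand decreases in $j$, so the sum is dominated by the corresponding integral. The first two bounds and Schur's test give (a).

For (b), define $\tilde K_z$ by subtracting from $G(\lambda,\cdot)$ in (4.1), on each block, its quadratic Taylor polynomial at one end of the block. This does not change the action on $\Lambda^zV$. By (4.2) with $r=3$, the new kernel is bounded by $Ch^3n^{-1/2}\Psi(|\lambda|,|\lambda_j|)$. Now (4.3) gives both assertions.

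For (c), choose geometric blocks, so that $V$ has codimension at most $Ch^{-1}\log m$. Then $s_i(K_z)\le Ch^3$ for $i>Ch^{-1}\log m$. Together with (a), this gives the bound on $s_i(K_z)$. Moreover $(I-\Pi_z)J=-(I-\Pi_z)K_z$. So the sines of the principal angles between the ranges of $\Pi$ and $\Pi_z$ are bounded by the $s_i(K_z)$. The singular values of $\Pi_z-\Pi$ are these sines, each taken twice. $\square$

The last lemma is standard.

**Lemma 4.2** *Let $d_n$ be the total variation distance between $N(0,I+A_n)$ and $N(0,I)$.*

*(a) If $\|A_n\|\to\infty$, then $d_n\to1$.*

*(b) If $\|A_n\|_{sp}\to0$ and $\|A_n\|\to\sigma<\infty$, then $d_n\to2\Phi(\sigma/\sqrt8)-1$.*

PROOF OF LEMMA 4.2: Let $\mu_i\ge-1$ be the eigenvalues of $A_n$. The Hellinger affinity is $\prod_i\{1-\mu_i^2/(2+\mu_i)^2\}^{1/4}$. It tends to zero if $\max_i\mu_i\to\infty$. It also tends to zero if $\max_i\mu_i$ is bounded and $\sum\mu_i^2\to\infty$. Passing to subsequences gives (a).

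Under $N(0,I)$, the log likelihood ratio is
$$\mathcal L=\tfrac12\sum_i\{\mu_i\xi_i^2/(1+\mu_i)-\log(1+\mu_i)\},$$
with independent standard normal $\xi_i$. In case (b), Lyapunov's theorem shows that $\mathcal L$ converges in law to $N(-\sigma^2/4,\sigma^2/2)$. Since $d_n=E(1-e^{\mathcal L})_+$, (b) follows. $\square$

## 5 Proofs of Lemmas 2.1, 2.2 and 3.1.

PROOF OF LEMMA 2.1: Put $y_i(\lambda)=\log g(\lambda)-d_i$ and $S=\frac12(Y_{\alpha_0-a}-Y_{\alpha_0+a})$. The $i$-th columns of $S$ and $R_\tau$ are that of $Y$ multiplied by $\sinh(ay_i/2)$ and by $e^{\mathrm i\tau y_i}-1$ respectively. We have $2\sinh u\sinh v=\cosh(u+v)-\cosh(u-v)$, and $y_i-y_j=d_j-d_i$ does not depend on $\lambda$. So (2.2) gives
$$(S^*S)_{ij}=\tfrac14(A_{\alpha_0-a}+A_{\alpha_0+a})_{ij}-\tfrac12\cosh\{a(d_i-d_j)/2\}\,(A_{\alpha_0})_{ij}.\tag{5.1}$$
The hyperbolic cosine here is unbounded. We remove it by averaging.

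Let $\kappa_1$ be the logistic density with characteristic function $(ay/2)/\sinh(ay/2)$. Let $\kappa_2$ be the hyperbolic secant density with characteristic function $1/\cosh(ay/2)$. The density $p_1=\tau^{-1}1_{[0,\tau]}*\kappa_1$ satisfies
$$e^{\mathrm i\tau y}-1=\frac{2\mathrm i\tau}a\sinh(ay/2)\int e^{\mathrm iuy}p_1(u)\,du .$$
Hence
$$R_\tau=\frac{2\mathrm i\tau}a\int g^{\mathrm iu}Se^{-\mathrm iuD}p_1(u)\,du .$$

For a probability density $\varrho$, write $\mathcal M_\varrho(B)=\int e^{\mathrm iuD}Be^{-\mathrm iuD}\varrho(u)\,du$. This map multiplies $B_{ij}$ by the characteristic function of $\varrho$ at $d_i-d_j$. It does not increase $\|\cdot\|_{(k)}$. Since $g^{\mathrm iu}$ is unitary, Jensen's inequality gives
$$R_\tau^*R_\tau\le(2\tau/a)^2\mathcal M_{p_1}(S^*S).\tag{5.2}$$

Let $\rho=\tau^{1/2}$ and $\pi_\rho=\int_{-\rho}^\rho\kappa_2$. Then $1_{[-\rho,\tau+\rho]}*\kappa_2\ge\pi_\rho1_{[0,\tau]}$. It follows that $p_1\le(1+\eta(\tau))\,p_2*\kappa_2$, where
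$$p_2=(\tau+2\rho)^{-1}1_{[-\rho,\tau+\rho]}*\kappa_1,\qquad1+\eta(\tau)=\frac{\tau+2\rho}{\tau\pi_\rho}\to1\quad\text{as }\tau\to\infty.$$
Because $S^*S\ge0$, we may use this bound in (5.2). By (5.1),
$$0\le R_\tau^*R_\tau\le(1+\eta(\tau))\Big(\frac{2\tau}a\Big)^2\mathcal M_{p_2}\Big\{\tfrac14\mathcal M_{\kappa_2}(A_{\alpha_0-a}+A_{\alpha_0+a})-\tfrac12A_{\alpha_0}\Big\}.$$
Taking the norm $\|\cdot\|_{(k)}$ proves the lemma. $\square$

PROOF OF LEMMA 2.2: Choose integers $M\to\infty$ so slowly that $M^2/t\to0$ and $\log M=o(\log(m/t))$. Starting from $j=\lceil t\rceil$, and for as long as $j\le m/M$, form consecutive cells
$$\{j,\dots,j+b-1\},\qquad b=\lceil2\pi Mj/t\rceil .$$
Uniformly over cells, $b\ge M$ and $b/j\sim2\pi M/t\to0$. The number of cells is therefore asymptotic to $t\log(m/t)/(2\pi M)$. In each cell define the orthonormal functions
$$\psi_r=b^{-1/2}\sum_{j'=j}^{j+b-1}e^{2\pi\mathrm ij'r/b}e_{j'},\qquad r=1,\dots,M .$$
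We show that, uniformly over cells,
$$\sum_{r\le M}\|\Pi g^{-\mathrm it}\psi_r\|^2=o(M).\tag{5.3}$$

*Localisation in frequency.* Let $\Omega=\{\lambda:|\lambda-\lambda_j|\le4\pi b/n\}$. By (2.1), $\int_{\Omega^c}|e_{j'}|^2\le C/b$ for $j'$ in the cell. Bessel's inequality gives $\sum_r|\psi_r|^2\le\sum_{j'}|e_{j'}|^2$ pointwise. So $\sum_r\int_{\Omega^c}|\psi_r|^2\le C$.

Let $u_0=[t(\log g)'(\lambda_j)]$. Since $\lambda_j\le\pi/M\to0$, we have $u_0\sim t/\lambda_j\sim Mn/b$. By Taylor's formula, $t\log g(\lambda)-u_0\lambda$ is constant on $\Omega$ up to $O(tb^2/j^2+b/n)=o(1)$. It is thus enough to prove (5.3) with $e^{-\mathrm iu_0\lambda}$ in place of $g^{-\mathrm it}$.

*Localisation in time.* Write $\psi_r=(2\pi)^{-1/2}\sum_{u=1}^nc_ue^{\mathrm iu\lambda}$. The range of $J$ lies in the span of $e^{\mathrm iu\lambda}$, $1\le u\le n$. Hence
$$\|\Pi e^{-\mathrm iu_0\lambda}\psi_r\|^2\le\sum_{u_0<u\le n}|c_u|^2 .$$
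Summing a geometric series gives $|c_u|^2\le Cn/(b\,\partial_u^2)$, where $\partial_u$ is the distance modulo $n$ from $u$ to $rn/b$.

Fix $\delta\in(0,1/2)$. If $\delta M\le r\le(1-\delta)M$ and $u_0<u\le n$, then eventually $\partial_u\ge\delta Mn/(2b)$. The last sum is then at most $C/(\delta M)$. The remaining values of $r$ contribute at most $2\delta M+1$ in total. As $\delta$ is arbitrary, (5.3) follows.

Finally, the unitary map $\psi(\lambda)\mapsto e^{\mathrm i(n+1)\lambda}\psi(-\lambda)$ sends $e_j$ to $e^{-\mathrm i\lambda_j}e_{-j}$, and commutes with $\Pi$ and $g^{-\mathrm it}$. It provides as many functions again at negative frequencies. The total number is asymptotic to $(t/\pi)\log(m/t)$. $\square$

PROOF OF LEMMA 3.1: We construct a projection on a circle, move it to $L^2[0,1]$, and then discretise. Fix $\delta'>0$ with $(1+\delta')^2<1+\delta/2$.

*On the circle.* Choose a smooth nondecreasing $\vartheta:[0,2\pi]\to[0,\pi/2]$ which vanishes near $0$ and satisfies
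$$\vartheta(u)+\vartheta(2\pi-u)=\pi/2,\qquad\vartheta'\le(1+\delta')/4 .$$
Define $\phi$ by $\hat\phi(u)=\int\phi(y)e^{-\mathrm iuy}dy=\cos\vartheta(|u|)$ for $|u|\le2\pi$, and $\hat\phi=0$ elsewhere. This is a Meyer-type scaling function (Daubechies, 1992). It is real, even and of Schwartz class. With $\chi(y)=y\phi(y)$ we have, for $0\le u\le2\pi$,
$$\sum_{r\in\mathbb Z}|\hat\phi(u+2\pi r)|^2=1,\qquad\sum_{r\in\mathbb Z}|\hat\chi(u+2\pi r)|^2=\vartheta'(u)^2.\tag{5.4}$$

On $\mathbb T=\mathbb R/2\mathbb Z$, put $y_i=(i-\frac12)/M$ for $1\le i\le2M$, and
$$\phi_i(y)=M^{1/2}\sum_{r\in\mathbb Z}\phi(M(y-y_i+2r)).$$
Define $\chi_i$ from $\chi$ in the same way. Parseval's identity gives
$$\Big\|\sum_ic_i\phi_i\Big\|^2=\frac1{2M}\sum_{s\in\mathbb Z}|\hat\phi(\pi s/M)|^2\,\Big|\sum_ic_ie^{-\mathrm i\pi sy_i}\Big|^2,$$
and likewise for $\chi$. The last factor has period $2M$ in $s$, and sums to $2M\|c\|^2$ over a period. By (5.4), the $\phi_i$ are orthonormal and
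$$\Big\|\sum_ic_i\chi_i\Big\|\le\frac{1+\delta'}4\|c\|.\tag{5.5}$$

Let $Q_0$ be the projection onto the span of the $\phi_i$. We have $\|Q_0e^{\mathrm i\pi sy}\|^2=2|\hat\phi(\pi s/M)|^2$. So the span contains $e^{\mathrm i\pi sy}$ whenever $|s|/M$ is below a fixed positive number. Consequently every fixed $C^\infty$ function on $\mathbb T$ is within $O(M^{-2})$ of the span.

*Change of variable.* Choose an even $\rho\in C^\infty(\mathbb T)$ which is positive on $(0,1)$, vanishes to infinite order at $0$ and $1$, and satisfies $\int_0^1\rho^2=1$ and $\rho^2\le1+\delta'$. Then $\xi(y)=\int_0^{|y|}\rho^2$, $|y|\le1$, belongs to $C^\infty(\mathbb T)$, and $|\xi'|\le1+\delta'$. Taylor's formula gives, in $L^2(\mathbb T)$ and uniformly in $i$,
$$(\xi-\xi(y_i))\phi_i=M^{-1}\xi'(y_i)\chi_i+O(M^{-2}).$$
With (5.5), this yields
$$\|(I-Q_0)\,\xi\,Q_0\|_{sp}\le\frac{(1+\delta')^2}{4M}+O(M^{-3/2}).\tag{5.6}$$

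The reflection $y\mapsto-y$ commutes with $\xi$ and exchanges $\phi_i$ with $\phi_{2M+1-i}$. So $Q_0$ restricts to a projection of rank $M$ on the even functions. The map $u\mapsto2^{-1/2}\rho\cdot(u\circ\xi)$ is unitary from $L^2[0,1]$ onto the even functions. It turns multiplication by the coordinate $x$ into multiplication by $\xi$, and polynomials into $C^\infty$ functions.

We thus obtain a projection $Q_1$ of rank $M$ on real $L^2[0,1]$ which satisfies (5.6) with $x$ in place of $\xi$. It also satisfies $\|(I-Q_1)u\|\le CM^{-2}\|u\|$ on the space $\mathcal P$ of polynomials of degree less than $q$.

In the range of $Q_1$, replace the subspace $Q_1\mathcal P$ by $\mathcal P$. Keep its orthogonal complement in that range, which is orthogonal to $\mathcal P$ as well. The new projection $Q_2$ has rank $M$ and differs from $Q_1$ by $O(M^{-2})$ in spectral norm. We can therefore fix $M$ so large that
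$$\|(I-Q_2)\,x\,Q_2\|_{sp}\le\frac{1+\delta/2}{4M}.$$

*Discretisation.* Identify $\mathbb R^b$ with the step functions on $b$ equal subintervals of $[0,1]$. Take a basis of $\mathrm{ran}\,Q_2$ that begins with $1,x,\dots,x^{q-1}$. Replace these monomials by the vectors $((j/b)^r)_{j\le b}$, and the other basis functions by their averages over the subintervals. Let $Q$ project onto the span of the results.

As $b\to\infty$, the $M$ basis vectors converge in $L^2$, so $Q\to Q_2$ in spectral norm. Also the step function with values $j/b$ converges uniformly to $x$. The required bound therefore holds for all large $b$. $\square$
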